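# A Short Convergence Proof for Nonmonotonic Trust Region Algorithms via Three Preconditional Curvilinear Paths

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained convergence proof for the algorithms of [1], which combine three preconditional curvilinear paths with nonmonotonic back tracking. One monotonicity property, shared by the three paths, yields the estimates on the trial step. Let the objective be twice continuously differentiable and bounded below, and let the preconditioners and their inverses be bounded. A subsequence of the gradients tends to zero if the curvature along the steps is bounded above and the running bounds $b_k$ on the model Hessians satisfy $\sum b_k^{-2}=\infty$. Under the Dennis–Moré condition, the whole sequence converges superlinearly as soon as it has a stationary limit point with positive definite Hessian. Examples show that the hypotheses left implicit in [1] cannot be omitted.

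## 1. Introduction

The problem treated here is

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

with $f$ twice continuously differentiable and bounded below. At an iterate $x_k$ we write $f_k$, $g_k$ and $H_k$ for the value, gradient and Hessian of $f$, and $B_k$ for a symmetric approximation of $H_k$.

Bulteau and Vial [4] studied trust region steps taken on the optimal, modified gradient and conjugate gradient paths. Nocedal and Yuan [11] back tracked along a rejected trust region step. The nonmonotonic test is due to Grippo, Lampariello and Lucidi [9] and entered trust region methods in [7]. Zhu [16] combined these devices for the first two paths, and [1] does so for preconditional versions of all three.

The main result of [1] is global and superlinear convergence. Its Theorems 4.2, 4.3 and 4.5 assert in turn that $\liminf\|g_k\|=0$, that $g_k\to0$, and that $x_k\to x_*$ superlinearly. We prove all three conclusions. The printed statements need three clarifications, and Section 5 shows that they fail without any one of them.

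- Theorem 4.2 of [1] does not restrict $B_k$. We assume $\sum b_k^{-2}=\infty$, where $b_k$ is of the order of $1+\max_{j\le k}\|B_j\|$. This is weaker than the boundedness assumed in the other two theorems, and no faster growth can be allowed.
- An upper bound on the curvature of $f$ is used in [1] as if it were automatic. We assume a weaker form of it, which holds whenever the iterates are bounded.
- The point $x_*$ is not defined in Theorems 4.3 and 4.5 of [1]. As the text before them suggests, we take it to be a stationary limit point. Its Hessian is assumed positive definite, as it is in both proofs there.

For the last two conclusions we need neither the boundedness nor the positive definiteness of $B_k$, both of which appear in [1].

The proof in [1] rests on a descent lemma for each path and on a second path-by-path computation for the inequality (2.7) below. It then shows that the trial steps tend to zero, compares two interlaced subsequences, and appeals to [4] and to quasi-Newton theory for the rate. Two of the descent lemmas, the first theorem and the vanishing of the steps are referred to earlier work. Later general analyses do not supply these parts. The nonmonotonic theory of [2] assumes sufficient model decrease and steps of size $O(\|g_k\|)$, and for the rate it also assumes convergence and an inactive constraint. The theory of [13] concerns monotone methods.

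Two observations shorten the argument. First, the path moves downhill for the model gradient taken at *any* of its points (Lemma 2.1). Choosing the origin gives sufficient descent, and choosing the trial step gives (2.7). No model value has to be computed along a path, and monotonicity of the norm is not needed. Second, (2.7) makes the method monotone near a nondegenerate minimizer, *before* anything is known about convergence. A small level set then traps the iterates. This removes both the induction of [9] over the nonmonotonic memory and the two subsequences.

The remaining ideas are classical, and we prove what we use of them. They are the conjugate gradient identities [10, 14], Powell's lower bound on the radius [12], summation over blocks of iterations [6], the capture argument of Bertsekas [3], and the computation of Dennis and Moré [8].

Section 2 treats the paths and Section 3 recalls the algorithms. Section 4 proves convergence. Section 5 contains the examples, on which the proofs do not depend.

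## 2. Curvilinear paths

Norms are Euclidean. Let the preconditioners $C_k$ satisfy

$$\|C_k\|\le c,\qquad \|C_k^{-1}\|\le c\tag{2.1}$$

for a constant $c\ge1$. The Bunch–Parlett factorization $P_kB_kP_k^T=L_kD_kL_k^T$ used in [1] corresponds to $C_k=P_k^TL_k^{-T}$. It satisfies (2.1) with $c$ depending only on $n$, because $P_k$ is a permutation and $L_k$ is unit triangular with uniformly bounded entries [5]. In general, put

$$D_k=C_k^TB_kC_k,\qquad b_k=1+\max_{j\le k}\|D_j\|.$$

Fix $k$ with $g_k\ne0$, and write $D=D_k$ and $a=-C_k^Tg_k$. Under the substitution $\delta=C_kz$, the model $g_k^T\delta+\frac12\delta^TB_k\delta$ becomes $q(z)$, where

$$q(z)=-a^Tz+\tfrac12z^TDz,\qquad r(z):=-\nabla q(z)=a-Dz.\tag{2.2}$$

Let $\varphi_1\le\dots\le\varphi_n$ be the eigenvalues of $D$, with orthonormal eigenvectors $u^1,\dots,u^n$. We write $a_i,z_i,r_i$ for coordinates in this basis.

**Preconditional optimal path**

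Let $T=\max\{0,-\varphi_1\}$, with $1/0=\infty$. The path begins with the arc

$$z_i(t)=\frac{t\,a_i}{1+t\varphi_i},\qquad r_i=\frac{a_i}{1+t\varphi_i},\qquad 0\le t<1/T.\tag{2.3}$$

**Preconditional modified gradient path**

This path begins with the arc

$$z_i(t)=a_i\int_0^te^{-s\varphi_i}\,ds,\qquad r_i=e^{-t\varphi_i}a_i,\qquad 0\le t<\infty.\tag{2.4}$$

On both arcs each coordinate is monotone in $t$. An unbounded arc is the whole path. A bounded arc is completed by its limit $\bar z$, and there are two cases.

- If $\varphi_1\ge0$, the path ends at $\bar z$. Boundedness forces $a_i=0$ whenever $\varphi_i=0$, so $r(\bar z)=0$.
- If $\varphi_1<0$, boundedness forces $a_1=0$. The path continues along the ray $\bar z+su^1$, $s\ge0$.

**Preconditional conjugate gradient path**

In the variable $z$ the preconditioned method is the ordinary one. Start from $v^0=0$ and write $r^i=r(v^i)$. If $r^i=0$, the path ends at $v^i$. Otherwise let

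$$d^i=\|r^i\|^2\sum_{j=0}^i\frac{r^j}{\|r^j\|^2},\tag{2.5}$$

which is the usual recursion for the directions in solved form. If $(d^i)^TDd^i\le0$, the rest of the path is the ray $v^i+sd^i$, $s\ge0$. If not, the path follows the segment to $v^{i+1}=v^i+\alpha_id^i$, where $\alpha_i=\|r^i\|^2/(d^i)^TDd^i$. The first piece is $z(t)=ta$, and it includes $0\le t\le1/b_k$. In [1] this path is used with $B_k=H_k$; we allow any $B_k$.

The usual identities hold without definiteness of $D$:

$$(d^i)^Tr^j=\begin{cases}\|r^i\|^2,&j\le i,\\0,&j>i,\end{cases}\qquad (d^i)^TDd^j=0\quad(i\ne j).\tag{2.6}$$

Indeed, suppose $r^0,\dots,r^m$ are orthogonal. For indices up to $m$, the first identity follows from (2.5), and the second then follows from $\alpha_jDd^j=r^j-r^{j+1}$. Hence $r^{m+1}=r^m-\alpha_mDd^m$ is orthogonal to $d^0,\dots,d^m$, and so to $r^0,\dots,r^m$. In particular, the path has at most $n$ pieces.

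**Properties of preconditional curvilinear paths**

Let $\Gamma$ be any of the three paths. It is a continuous curve from $0$ that either tends to infinity or ends at a zero of $r$.

**Lemma 2.1** *For every fixed $y\in\Gamma$, the linear function $z\mapsto r(y)^Tz$ is nondecreasing along $\Gamma$. Moreover, $q$ is strictly decreasing along $\Gamma$.*

**Proof** For the first two paths, reverse $u^i$ whenever $a_i<0$. By (2.3) and (2.4), every $z_i$ is then nondecreasing and every $r_i$ is nonnegative. This remains true on the ray, where only $z_1=s$ and $r_1=-\varphi_1s$ change. The first claim follows. The derivative $-r^Tz'$ of $q$ is negative on the arc because $a\ne0$, and it equals $\varphi_1s$ on the ray.

For the third path, $r(y)$ is either a convex combination of some $r^j$ and $r^{j+1}$, or equals $r^m-sDd^m$ with $s\ge0$ and $(d^m)^TDd^m\le0$. In both cases (2.6) gives $r(y)^Td^i\ge0$ for all $i$. Inside the piece $v^i+sd^i$, the derivative of $q$ is $-\|r^i\|^2+s(d^i)^TDd^i<0$. □

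The *trial step* is $\delta_k=C_k\hat z$, where $\hat z$ minimizes $q$ over the points of $\Gamma$ in the ball $\|z\|\le\Delta_k$. By Lemma 2.1, $\hat z$ is the last point of $\Gamma$ in this ball. Put

$$\sigma_k=-g_k^T\delta_k=a^T\hat z.$$

**Lemma 2.2** *For each of the three paths,*

$$\delta_k^TB_k\delta_k\le\sigma_k,\tag{2.7}$$

$$\sigma_k\ge\frac1{4c^2}\|g_k\|\min\{\Delta_k,\|g_k\|/b_k\},\tag{2.8}$$

$$\|\delta_k\|\le c\Delta_k,\qquad\text{and}\qquad B_k\delta_k=-g_k\ \text{ if }\ c\|\delta_k\|<\Delta_k.\tag{2.9}$$

**Proof** Lemma 2.1 with $y=\hat z$ gives $r(\hat z)^T\hat z\ge0$, which is (2.7).

Let $t=\frac12\min\{\Delta_k/\|a\|,1/b_k\}$. Since $|t\varphi_i|\le\frac12$, on each path $z_i(t)$ is $a_i$ times a number in $[t/2,2t]$. Thus $z(t)$ lies in the ball, and Lemma 2.1 with $y=0$ gives

$$\sigma_k\ge a^Tz(t)\ge\tfrac12t\|a\|^2.$$

As $\|a\|\ge\|g_k\|/c$, this proves (2.8).

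Finally, $\|\delta_k\|\le c\|\hat z\|\le c\Delta_k$. If $c\|\delta_k\|<\Delta_k$, then $\hat z$ is interior to the ball. It must therefore be the end of $\Gamma$, so $r(\hat z)=0$. □

## 3. Algorithms

The method of [1], with stopping tolerance zero, is as follows.

**Initialization step** Fix $0<\beta<\frac12$, $0<\omega<1$, $0<\eta_1<\eta_2<1$, $0<\gamma_1<\gamma_2<1<\gamma_3$ and an integer $M\ge0$. Take $x_0$ and $0<\Delta_0\le\Delta_{\max}$.

**Main step** For $k=0,1,\dots$:

1. Stop if $g_k=0$. Otherwise choose $B_k$, $C_k$ and one of the paths, and compute $\delta_k$.

2. Let $F_k=\max\{f_j:\max(0,k-M)\le j\le k\}$. Let $\lambda_k$ be the first $\lambda$ among $1,\omega,\omega^2,\dots$ such that
$$f(x_k+\lambda\delta_k)\le F_k-\beta\lambda\sigma_k.\tag{3.1}$$
Put $h_k=\lambda_k\delta_k$ and $x_{k+1}=x_k+h_k$.

3. With $\operatorname{Pred}_k(h)=-g_k^Th-\frac12h^TB_kh$, compute $\rho_k=(F_k-f_{k+1})/\operatorname{Pred}_k(h_k)$ and choose
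$$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k],&\rho_k\le\eta_1,\\ [\gamma_2\Delta_k,\Delta_k],&\eta_1<\rho_k<\eta_2,\\ [\Delta_k,\min\{\gamma_3\Delta_k,\Delta_{\max}\}],&\rho_k\ge\eta_2.\end{cases}$$

**Remark 1** Step 2 terminates because $\sigma_k>0$ and $F_k\ge f_k$. By (3.1), $F_k$ is nonincreasing, so $f_k\le f_0$. Step 3 is well defined because (2.7) gives

$$\operatorname{Pred}_k(\lambda\delta_k)\ge\tfrac12\lambda\sigma_k>0\qquad(0<\lambda\le1).\tag{3.2}$$

**Remark 2** We have closed the intervals of [1], so that the radius can stay at $\Delta_{\max}$. The proofs use only that $\gamma_1\Delta_k\le\Delta_{k+1}\le\Delta_{\max}$, and that $\Delta_{k+1}\ge\Delta_k$ when $\rho_k\ge\eta_2$.

## 4. Convergence analyses

Recall that $f$ is twice continuously differentiable and bounded below, and that (2.1) holds. We consider a run that does not stop, so $g_k\ne0$ for all $k$. Define the model error $E_k$ and a constant $\theta\in(0,\frac12)$ by

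$$E_k(h)=f(x_k+h)-f_k+\operatorname{Pred}_k(h),\qquad 1-2\theta=\max\{2\beta,\eta_2\}.$$

An accurate step passes both tests of the algorithm, even with $f_k$ in place of $F_k$.

**Lemma 4.1** *Let $h=\lambda\delta_k$ with $0<\lambda\le1$. Suppose $E_k(h)\le2\theta\operatorname{Pred}_k(h)$, which by (3.2) holds if $E_k(h)\le\theta\lambda\sigma_k$. Then*

$$f_k-f(x_k+h)\ge\max\{\beta\lambda\sigma_k,\ \eta_2\operatorname{Pred}_k(h)\}.$$

**Proof** The left side equals $\operatorname{Pred}_k(h)-E_k(h)\ge(1-2\theta)\operatorname{Pred}_k(h)$. Apply (3.2). □

**Assumption A0.** There is $L>0$ such that, for all $k$ and all $t\in[0,1]$ with $f(x_k+t\delta_k)\le f_0$,

$$f(x_k+t\delta_k)\le f_k-t\sigma_k+Lt^2\|\delta_k\|^2.$$

This is the bound $w_k\le c_3$ from the beginning of [1, Section 4], restricted to the search segments. It holds if $\nabla f$ is Lipschitz continuous. Since $\|\delta_k\|\le c\Delta_{\max}$, it also holds if the iterates are bounded.

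**Theorem 4.2** *If A0 holds and $\sum_kb_k^{-2}=\infty$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof** Suppose not, so that $\inf_k\|g_k\|>0$. The symbols $\kappa_j$ denote positive constants independent of $k$. From (2.8), A0, (2.9) and $\|B_k\|\le c^2b_k$ we get

$$\sigma_k\ge\kappa_1\min\{\Delta_k,1/b_k\},\qquad E_k(h_k)\le(L+c^2b_k)\|h_k\|^2\le\kappa_2\lambda_kb_k\Delta_k^2.$$

Let $\mu=\min\{1,\theta\kappa_1/\kappa_2\}$. If $b_k\Delta_k\le\mu$, then $E_k(h_k)\le\theta\lambda_k\sigma_k$, and by Lemma 4.1 the radius is not reduced. Since $b_k$ is nondecreasing, we always have $b_{k+1}\Delta_{k+1}\ge\min\{b_k\Delta_k,\gamma_1\mu\}$. Hence $b_k\Delta_k$ is bounded away from zero, and $\sigma_k\ge\kappa_3/b_k$.

If $\lambda_k<1$, the function $f(x_k+t\delta_k)-f_k+\beta t\sigma_k$ is negative for small $t>0$ and positive at $t=\lambda_k/\omega$. At a zero $t$ in between, A0 applies and gives

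$$(1-\beta)\sigma_k\le Lt\|\delta_k\|^2\le Lc^2\Delta_{\max}^2\lambda_k/\omega.$$

Thus $\lambda_k\ge\kappa_4/b_k$, and taking $\kappa_4\le1$ covers $\lambda_k=1$ too.

Now (3.1) gives $f_{j+1}\le F_j-\kappa_5b_j^{-2}$ for all $j$. Taking the maximum over $k\le j\le k+M$, we obtain

$$\kappa_5b_{k+M}^{-2}\le F_k-F_{k+M+1}.$$

The right sides have sum at most $(M+1)(f_0-\inf f)$, which contradicts $\sum b_k^{-2}=\infty$. □

The two further assumptions of [1] are the following.

**Assumption A1.** The sequence $b_k$ is bounded.

**Assumption A2.** $\|(B_k-H_k)\delta_k\|/\|\delta_k\|\to0$.

Under A1, Theorem 4.2 shows that bounded iterates have a stationary limit point. The next two theorems start from such a point and use neither A0 nor A1.

**Theorem 4.3** *Let A2 hold, and let $x_*$ be a limit point of $\{x_k\}$ with $\nabla f(x_*)=0$ and $H_*=\nabla^2f(x_*)$ positive definite. Then $x_k\to x_*$, and hence $g_k\to0$.*

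**Proof** Let $2\nu$ be the least eigenvalue of $H_*$. By A2 and the continuity of the Hessian, there are an index $K$ and a ball $U$ centered at $x_*$ such that

$$|\delta_k^T(\nabla^2f(y)-B_k)\delta_k|\le2\theta\nu\|\delta_k\|^2\qquad(k\ge K,\ \ x_k,y\in U).\tag{4.1}$$

Shrink $U$ so that also $f(x)-f(x_*)\ge\frac\nu2\|x-x_*\|^2$ on $U$. For $k\ge K$ and $x_k\in U$, (4.1) with $y=x_*$ and (2.7) give

$$\nu\|\delta_k\|^2\le\delta_k^TB_k\delta_k\le\sigma_k,\qquad\text{so}\qquad\|\delta_k\|\le\|g_k\|/\nu.\tag{4.2}$$

Since $\nabla f(x_*)=0$, there is therefore an $\varepsilon_0>0$ such that both $x_k$ and $x_k+\delta_k$ lie in $U$ whenever $k\ge K$ and $\|x_k-x_*\|\le\varepsilon_0$. For such $k$, Taylor's theorem provides $y\in U$ with

$$E_k(\delta_k)=\tfrac12\delta_k^T(\nabla^2f(y)-B_k)\delta_k\le\theta\nu\|\delta_k\|^2\le\theta\sigma_k.$$

By Lemma 4.1,

$$\lambda_k=1,\qquad f_{k+1}<f_k,\qquad\Delta_{k+1}\ge\Delta_k.\tag{4.3}$$

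Given $0<\varepsilon\le\varepsilon_0$, let

$$V=\{x\in U: f(x)-f(x_*)\le\tfrac\nu2\varepsilon^2\}.$$

This is a neighborhood of $x_*$, and its points are within $\varepsilon$ of $x_*$. By (4.3), $x_k\in V$ implies $x_{k+1}\in V$ for $k\ge K$. As $x_*$ is a limit point, some $x_k$ with $k\ge K$ lies in $V$, and then so do all later iterates. Since $\varepsilon$ was arbitrary, $x_k\to x_*$. □

**Theorem 4.4** *Under the hypotheses of Theorem 4.3,*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}=0.$$

**Proof** Put $e_k=x_k-x_*$. Now (4.2) and (4.3) hold for all large $k$. Thus $\|\delta_k\|=O(\|e_k\|)\to0$, while $\Delta_k$ is bounded away from zero. By (2.9), eventually $B_k\delta_k=-g_k$. Since $e_{k+1}=e_k+\delta_k$, Taylor's theorem and A2 give

$$H_*e_{k+1}=(H_*e_k-g_k)+(H_*-B_k)\delta_k=o(\|e_k\|).$$

The claim follows because $H_*$ is invertible. □

This completes the proof of the main result.

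**Remark 3** One could also read [1, Theorem 4.5] as assuming $B_k\succeq\nu I$ for some $\nu>0$ and all large $k$, with no condition on $H_*$. For bounded iterates, A1 and A2 then still give superlinear convergence to a stationary point.

Indeed, (4.2) holds for all large $k$. By A2 and the uniform continuity of the Hessian on bounded sets, there are $K$ and $\varepsilon>0$ such that every step with $k\ge K$ and $\|\delta_k\|\le\varepsilon$ satisfies $E_k(\delta_k)\le\theta\sigma_k$, hence (4.3), and also

$$\|g_{k+1}-g_k-B_k\delta_k\|\le\tfrac\nu2\|\delta_k\|.$$

Radii below $\varepsilon/c$ are thus not reduced after $K$, so $\inf\Delta_k>0$. Decrease $\varepsilon$ until $c\varepsilon<\inf\Delta_k$. By (2.9) and (4.2), each such step now satisfies $\|\delta_{k+1}\|\le\|g_{k+1}\|/\nu\le\frac12\|\delta_k\|$. Theorem 4.2 supplies one such step, so $x_k$ converges to a stationary point $x_*$. Finally, A2 gives $\|g_{k+1}\|=o(\|\delta_k\|)$, whence $\|e_{k+1}\|\le2\|\delta_{k+1}\|=o(\|e_k\|+\|e_{k+1}\|)$.

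## 5. Examples

The following examples justify the three clarifications made in Section 1. Each applies to all three paths. In dimension one we take $C_k=1$.

**Example 5.1 (the growth condition is sharp).** Let $t_k\ge1$ be any nondecreasing sequence with $\sum t_k^{-2}<\infty$. Take $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$, $\eta_2\le\beta$, and $0<\sqrt2\,c\|x_0\|\le\Delta_0$. Let $J$ be the rotation through a right angle. In the basis $x_k,Jx_k$, let

$$B_k=\begin{pmatrix}2t_k&-1\\-1&1/t_k\end{pmatrix}.$$

Then $B_k$ is positive definite, $b_k$ is of the order of $t_k$, and A0 holds. Since $\operatorname{Pred}_k(h_k)\le\lambda_k\sigma_k$, (3.1) gives $\rho_k\ge\beta\ge\eta_2$, so the radius never decreases. As $\|x_k\|\le\|x_0\|$, the end of the path is feasible, and $\delta_k=-x_k/t_k-Jx_k$. Therefore

$$\|x_{k+1}\|^2=\big((1-\lambda_k/t_k)^2+\lambda_k^2\big)\|x_k\|^2\ge\frac{\|x_k\|^2}{1+t_k^{-2}},$$

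and $\inf\|g_k\|>0$. In particular, the linear growth permitted in Powell's theory [12] is too fast for these algorithms.

**Example 5.2 (A0 cannot be omitted).** Take $n=1$, $B_k=0$, $M=1$, $\omega=\frac12$ and $\Delta_0=\Delta_{\max}=1$. Define $x_0=0$, $x_{2j+1}=x_{2j}+1$ and $x_{2j+2}=x_{2j+1}+2^{-j-1}$. Prescribe

$$f'(x_k)=-1,\quad f(x_{2j})=1+2^{-j},\quad f(x_{2j+1})=0,\quad f(x_{2j+1}+2^{-i})=3\quad(0\le i\le j).$$

These points are distinct and have no accumulation point, so some smooth $f\ge-1$ fits the data. The algorithm generates exactly $\{x_k\}$, with $\delta_k=1$ and $\rho_k\ge1$. Thus A1 holds, but $|g_k|=1$ for all $k$.

**Example 5.3 (the conditions on $x_*$).** Let $f$ be smooth on $\mathbb R$, equal to $-x^2/2$ for $|x|\le\frac14$ and to $x^2/2$ for $|x|\ge1$. Take $M=1$, $\omega=\gamma_1=\frac12$, $\gamma_3=2$ and $\Delta_{\max}=4$. With $y_j=2^{-j-2}\eta_1$, the following is a run of the algorithm.

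| $k$ | $x_k$ | $B_k$ | $\Delta_k$ | $\delta_k$ | $\lambda_k$ |
|---|---|---|---|---|---|
| $2j$ | $1+2y_j$ | $(1+2y_j)/(1+y_j)$ | $2$ | $-(1+y_j)$ | $1$ |
| $2j+1$ | $y_j$ | $-1$ | $4$ | $4$ | $1/4$ |

At an even step, $f$ decreases by at least $\frac12x_k^2\ge\frac12\sigma_k=\operatorname{Pred}_k(\delta_k)$, so $\lambda_k=1$ and $\rho_k\ge1$. At an odd step, the points $4+y_j$ and $2+y_j$ are rejected. The point $1+y_j$ is accepted, with $F_k-f_{k+1}=y_j+\frac32y_j^2$ and $\operatorname{Pred}_k(h_k)=y_j+\frac12$. Hence $\rho_k\le2y_j\le\eta_1$.

Here A0, A1 and A2 hold, and $f''=1$ at the limit point $1$, yet $g_k\not\to0$. So $x_*$ must be assumed stationary.

Nor can mere positive definiteness of each $B_k$ replace that of $H_*$. For $f(x)=x^4$, $B_k=H_k$ and $0<x_0\le3\Delta_0$, the algorithm gives $x_{k+1}=\frac23x_k$.

**Remark 4** A separate claim, [1, Theorem 4.4], is that the Hessian at a limit point is positive semidefinite. Its hypotheses are A1, A2 and that, for some $\tau_1>0$, the least eigenvalues satisfy $\varphi_1[D_k]\le\tau_1\varphi_1[H_k]$ whenever $\varphi_1[H_k]<0$. The limit point $0$ in Example 5.3 refutes this claim for arbitrary limit points.

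The claim does hold for the optimal path when $x_k\to x_*$. Otherwise $T\ge\tau>0$ for all large $k$. On this path $r(z)=z/t$ on the arc and $r(z)=Tz$ on the ray. Hence, for $h=\lambda\delta_k$ with $0<\lambda\le1$,

$$\operatorname{Pred}_k(h)\ge\tfrac12\lambda^2r(\hat z)^T\hat z\ge\frac{\tau}{2c^2}\|h\|^2.$$

Since $h_k\to0$, A2 gives $E_k(h)=o(\|h\|^2)$ for $h=h_k$ and $h=h_k/\omega$. By Lemma 4.1, eventually $\lambda_k=1$ and $\Delta_{k+1}\ge\Delta_k$. But the path has no end, so $\Delta_k=\|\hat z\|\le c\|h_k\|\to0$, a contradiction.

For the other two paths even convergence does not suffice. Take $f(\xi,\zeta)=\xi^4+\cos\zeta$, $M=0$, $B_k=\operatorname{diag}(0,-1)$ and $C_k$ a permutation. Start at $(\xi_0,0)$ with $\xi_0$ irrational, and keep $\omega$ and the radii rational. The iterates stay on the first axis and never reach the origin. Since $|\xi_k|$ decreases, Theorem 4.2 shows that they converge to this saddle point. For the conjugate gradient path the same happens with $B_k=H_k$.

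## References

[1] The source paper, on approximate trust region methods via three preconditional curvilinear paths with nonmonotonic back tracking. Its title and author are omitted from the copy used here.

[2] M. Ahookhosh and S. Ghaderi, Two globally convergent nonmonotone trust-region methods for unconstrained optimization, arXiv:1501.02011.

[3] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999, Section 1.2.

[4] J.-P. Bulteau and J.-Ph. Vial, Curvilinear path and trust region in unconstrained optimization: a convergence analysis, *Math. Programming Study* 30 (1987), 82–101.

[5] J. R. Bunch and B. N. Parlett, Direct methods for solving symmetric indefinite systems of linear equations, *SIAM J. Numer. Anal.* 8 (1971), 639–655.

[6] Y.-H. Dai, On the nonmonotone line search, *J. Optim. Theory Appl.* 112 (2002), 315–330.

[7] N. Y. Deng, Y. Xiao and F. J. Zhou, Nonmonotonic trust region algorithm, *J. Optim. Theory Appl.* 76 (1993), 259–285.

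[8] J. E. Dennis and J. J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Math. Comp.* 28 (1974), 549–560.

[9] L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.* 23 (1986), 707–716.

[10] M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards* 49 (1952), 409–436.

[11] J. Nocedal and Y. Yuan, Combining trust region and line search techniques, in *Advances in Nonlinear Programming*, Kluwer, 1998, 153–175.

[12] M. J. D. Powell, On the global convergence of trust region algorithms for unconstrained minimization, *Math. Programming* 29 (1984), 297–303.

[13] J. Rieussec and F. Bastin, Structural conditions on trust-region radius updates, Parts I and II, arXiv:2606.30202 and arXiv:2610.26137.

[14] T. Steihaug, The conjugate gradient method and trust regions in large scale optimization, *SIAM J. Numer. Anal.* 20 (1983), 626–637.

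[16] D.-T. Zhu, Curvilinear paths and trust region methods with nonmonotonic back tracking technique for unconstrained optimization, *J. Comput. Math.* 19 (2001), 241–258.
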